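# On Statistical Rates of Classifier-Free Guidance: Minimax Exponents and a Critical Guidance Strength

Claude

*Autonomous unpublished manuscript*

We determine how well the distribution generated by classifier-free guidance can be learned from $n$ samples. The density of $x\in\mathbb R^{d_x}$ given a label $y\in[0,1]^{d_y}$ is $\beta$-Hölder, has a Gaussian tail, and may vanish. The loss is total variation at a given prompt. We find the minimax exponent for every smoothness, all dimensions and every guidance strength $\eta$. Uniformly consistent estimation is possible if and only if $\eta\le\eta_*=(\sqrt{1+d_y/\beta}-1)^{-1}$. When $d_xd_y>\beta^2$, every positive $\eta$ lowers the exponent by a fixed amount: it falls from $\beta/(2\beta+d_x+d_y)$ to $\frac{\beta^2}{(\beta+d_x)(\beta+d_y)}(1-\eta/\eta_*)_+^2$. The lower bounds hold for all estimators, including conditional diffusion transformers however they are trained.

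## 1 Introduction

We study the statistical limits of conditional diffusion models that are sampled with guidance. Classifier-free guidance (Ho and Salimans, 2022) learns a conditional and an unconditional score, and combines them with weights $1+\eta$ and $-\eta$. Fu et al. (2024) give estimation rates for ReLU networks trained in this way, and Hu et al. (2024) give rates for conditional diffusion transformers (DiTs). Their distribution guarantees concern $\eta=0$, while practice uses $\eta>0$.

Xu et al. (2026) treat $\eta>0$ for densities bounded above and below. There, guidance changes only the constants. This leaves open the generic Hölder class of Fu et al. and Hu et al., in which densities may be small. Since guidance moves samples toward such regions, it is not clear that the guided distribution can be learned at all. We answer this question for a given prompt, with matching upper and lower exponents.

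**Table 1: Summary of Results.** Here $\eta_*=(\sqrt{1+d_y/\beta}-1)^{-1}$, and $r(\eta)$ is defined in (3.1).

| Guidance strength | Minimax risk (total variation) | Guided distribution |
|---|---|---|
| $\eta=0$ (baseline) | $n^{-\beta/(2\beta+d_x+d_y)+o(1)}$ | the conditional law |
| $0<\eta<\eta_*$ | $n^{-r(\eta)+o(1)}$ | always has a density |
| $\eta=\eta_*$ | tends to $0$, more slowly than any power | always has a density |
| $\eta>\eta_*$ | bounded away from $0$ | can have a singular part |

**Contributions.**

- **Distribution Estimation.** One estimator, independent of the prompt and of $\eta$, attains the exponent $r(\eta)$ for every $\beta>0$ (Theorem 3.1).
- **Minimax Optimality.** No estimator has a better exponent (Theorem 3.2). When $d_xd_y\ge\beta^2$, the limiting factor is the *unconditional* density, although it has fewer variables.
- **Critical Guidance Strength.** The risk tends to zero exactly when $\eta\le\eta_*$ (Theorem 3.3).

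For example, take $\beta=2$ and $d_x=d_y=16$. The exponent is $1/18$ without guidance and $(1-2\eta)^2/81$ for $0<\eta\le1/2$. For $\eta>1/2$ no sample size suffices.

**Organization.** Section 2 sets up the problem and Section 3 states the results. Appendix A discusses earlier work. Appendices B–D contain the proofs.

**Notations.** Let $D=d_x+d_y$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ if a fixed power of $\log n$ is also allowed. Constants may depend on the class, the prompt, $\eta$ and a slack $\epsilon>0$. They never depend on $n$ or on the unknown density.

## 2 Background and Preliminaries

### 2.1 Generic Hölder Smooth Data

A function lies in the Hölder ball $\mathcal H^\beta(B)$ if its derivatives up to order $j=\lceil\beta\rceil-1$ are bounded by $B$, and those of order $j$ are $(\beta-j)$-Hölder with constant $B$. We use the class in Assumption 3.1 of Hu et al. (2024), with uniformly distributed labels.

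**Assumption 2.1 (Data).** The class $\mathcal P$ consists of all conditional densities $p(x|y)\in\mathcal H^\beta(B)$ on $\mathbb R^{d_x}\times[0,1]^{d_y}$ with $p(x|y)\le C_1e^{-C_2|x|^2/2}$. Here $d_x,d_y\ge1$, and $B,C_1$ are fixed and sufficiently large in terms of $\beta,d_x,d_y,C_2$. We observe $n$ independent pairs with $Y$ uniform and $X\sim p(\cdot|Y)$.

Fix a prompt $y_0\in(0,1)^{d_y}$. The conditional and unconditional densities are
$$f(x)=p(x|y_0),\qquad \bar f(x)=\int p(x|y)\,dy .$$

### 2.2 Sampling with Classifier-Free Guidance

The forward process is $dX_t=-\frac12X_t\,dt+dW_t$. The guided sampler runs the backward SDE with score
$$(1+\eta)\nabla\log p_t(x|y_0)-\eta\nabla\log p_t(x).$$
We use the signal-to-noise ratio $u=1/(e^t-1)$ as time and put $\xi_u=ue^{t/2}X_t$. For $\varphi\ge0$ let
$$\Lambda^\varphi_u(\xi)=\int e^{\xi\cdot x-u|x|^2/2}\varphi(x)\,dx,\qquad m^\varphi_u=\nabla\log\Lambda_u^\varphi .$$
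Thus $m^\varphi$ is the posterior mean, or denoiser, for the prior $\varphi$. By Tweedie's formula the sampler becomes
$$d\xi_u=\big[(1+\eta)m^f_u(\xi_u)-\eta\, m_u^{\bar f}(\xi_u)\big]du+dW_u,\qquad \xi_0=0. \tag{2.1}$$
Running (2.1) on $[0,\infty)$ corresponds to an infinite terminal time and no early stopping.

**Definition 2.1 (Guided Distribution and Minimax Risk).** The guided distribution $G_p$ is the law of $\lim_{u\to\infty}\xi_u/u$. Paths without a limit are sent to an extra point. The minimax risk is
$$\mathfrak R_n(\eta)=\inf_{\hat G}\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat G,G_p),$$
where $\hat G$ ranges over all estimators.

For $\eta=0$, $G_p$ has density $f$. In general it is the output of a perfectly trained model.

## 3 Statistical Limits of Classifier-Free Guidance

Define
$$\rho=\sqrt{\frac{\beta}{\beta+d_y}},\qquad \eta_*=\frac{\rho}{1-\rho},\qquad k(\lambda)=(1+\eta)\lambda-\eta,$$
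$$\Omega(\lambda)=(\beta+D)\lambda^2+(\beta-2)_+(\lambda^2-\rho^2).$$
Note that $k(\rho)=\rho(1-\eta/\eta_*)$. Three exponents compete:
$$r_0=\frac{\beta}{2\beta+D},\qquad r_\emptyset=\frac{\beta\,k(\rho)^2}{\beta+d_x},\qquad r_{\rm c}=\min_{\rho\le\lambda\le1}\frac{\beta\,k(\lambda)^2}{\Omega(\lambda)} .$$
They come from the bulk of the data, from small values of $\bar f$, and from small values of $f$, respectively. Set
$$r(0)=r_0,\qquad r(\eta)=\min\{r_0,r_\emptyset,r_{\rm c}\}\quad(0<\eta\le\eta_*). \tag{3.1}$$

### 3.1 Distribution Estimation under Guidance

**Theorem 3.1 (Guided Distribution Estimation).** There is an estimator $\hat p\in\mathcal P$, depending on neither $\eta$ nor $y_0$, such that for $0\le\eta<\eta_*$ and $\epsilon>0$,
$$\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(G_{\hat p},G_p)\lesssim n^{-r(\eta)+\epsilon}.$$

*Proof Sketch.* **Step 1.** Smoothness in the label forces $f\lesssim\bar f^{\rho^2}$. This limits how much guidance can inflate a rare event. **Step 2.** We fit $\hat p$ to the data on semialgebraic sets, and bound the volume on which its error has a given size. **Step 3.** Each error level defines a stopping time for the sampler. We bound the guided probability that this time is finite. Appendix C gives the full argument.

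### 3.2 Minimax Optimality and the Critical Guidance Strength

**Theorem 3.2 (Minimax Lower Bound).** For $0\le\eta\le\eta_*$ and $\epsilon>0$, we have $\mathfrak R_n(\eta)\gtrsim n^{-r(\eta)-\epsilon}$.

**Theorem 3.3 (Critical Guidance Strength).**

- If $0\le\eta\le\eta_*$, then $G_p$ is absolutely continuous with respect to $f(x)\,dx$ for every $p\in\mathcal P$, and $\mathfrak R_n(\eta)\to0$.
- If $\eta>\eta_*$, then for some compactly supported $p\in\mathcal P$, $G_p$ gives positive mass to a hyperplane on which $f$ vanishes. Moreover, $\inf_n\mathfrak R_n(\eta)>0$.

*Proof Sketch.* We build data with $f\propto x_1^{\lambda^2M}$ and $\bar f\propto x_1^M$ near an edge of the support. Every $\lambda\in[\rho,1]$ is possible in $\mathcal P$. The guided mass at distance $\ell$ from the edge is at least $\ell^{Mk(\lambda)^2+O(\sqrt M)}$. We hide oscillations there that the data cannot detect, and take $M$ large. When $k(\rho)<0$, a zero of infinite order traps the sampler with positive probability. Appendix D gives these constructions. The first part of Theorem 3.3 is proved in Appendix C.3.

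**Corollary 3.4 (Closed Form).** Let $0<\eta\le\eta_*$. Unless $2\beta+3d_x<d_y<\beta^2/d_x$,
$$r(\eta)=\min\left\{\frac{\beta}{2\beta+d_x+d_y},\ \frac{\beta^2}{(\beta+d_x)(\beta+d_y)}\Big(1-\frac\eta{\eta_*}\Big)^2\right\}.$$
If $d_xd_y\ge\beta^2$, the second term is the minimum.

The proof is in Appendix C.4. The excluded range is empty when $\beta\le3d_x$.

**Remark 3.1 (When Weak Guidance Is Free).** If $d_xd_y<\beta^2$ and the closed form applies, then $r(\eta)=r_0$ for all small $\eta$. If $d_xd_y>\beta^2$, the exponent jumps at $\eta=0$. These are statements about $n\to\infty$ with $\eta$ fixed.

**Remark 3.2 (Comparing with Existing Works).** Xu et al. (2026, Theorem 4.7) obtain the exponent $r_0$ at every guidance strength, for the error averaged over prompts. They use a uniform bound on $f/\bar f$. In $\mathcal P$, only the moments of $f/\bar f$ of order below $\beta/d_y$ are guaranteed to be finite under $f$. The threshold solves $\eta_*^2/(1+2\eta_*)=\beta/d_y$.

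### 3.3 Consequences for Conditional DiTs

A trained DiT with a sampler is an estimator, so both lower bounds apply to it. In the other direction, score risks control the guided error for any architecture.

**Proposition 3.5 (From Score Risk to Guided Error).** Let $0<\eta<\eta_*$ and $t_0\ge0$. Take conditional and unconditional score estimates whose denoisers are measurable and grow at most linearly, locally uniformly in $u$. Let $\mathcal E_{\rm c},\mathcal E_\emptyset\le1$ be their squared errors under $p_t(\cdot|y_0)$ and $p_t$, integrated over $t>t_0$. The exact and estimated guided samplers, stopped at $t_0$, satisfy
$$\mathrm{TV}\lesssim\mathcal E_{\rm c}^{\min\{1/2,\,k(\rho)^2/\rho^2\}-\epsilon}+\mathcal E_\emptyset^{\min\{1/2,\,k(\rho)^2\}-\epsilon}.$$

For instance, let $d_xd_y\ge\beta(\beta+D)$ and $t_0=0$. Then any network with $\mathcal E_{\rm c}\lessapprox n^{-\beta/(\beta+D)}$ and $\mathcal E_\emptyset\lessapprox n^{-\beta/(\beta+d_x)}$ attains the minimax exponent for all $0<\eta<\eta_*$. We do not prove that empirical risk minimization over DiTs attains these two risks.

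## 4 Discussion and Conclusion

For generic Hölder data, the rate at $\eta=0$ does not describe guided sampling. A continuous label lets $\bar f$ be much smaller than $f$, and guidance sends samples to where this happens. There $\bar f$ can oscillate at scales that the data do not resolve. This produces the product $(\beta+d_x)(\beta+d_y)$ in the exponent.

The threshold does not depend on $d_x$, and behaves like $\sqrt{\beta/d_y}$ for large $d_y$. Uniform total variation guarantees for strong guidance at a given prompt therefore need an assumption beyond smoothness and light tails.

# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Estimation Theory of Diffusion Models.** Oko et al. (2023) prove nearly minimax rates without conditioning. Zhang et al. (2024) remove the density lower bound for smoothness at most two. Fu et al. (2024), Hu et al. (2024) and Tang et al. (2025) study conditional estimation at $\eta=0$. Our estimator is of minimum-distance type (Yatracos, 1985). That small densities can be estimated with smaller absolute error is known; see Patschkowski and Rohde (2016).

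**Theory of Guidance.** Bradley and Nakkiran (2024) and Chidambaram et al. (2024) show that guidance does not sample the tilted density $f^{1+\eta}\bar f^{-\eta}$. The latter also find concentration near the edge of the support as $\eta\to\infty$, for the ODE sampler with two classes. Luo et al. (2026) study how guidance changes the effect of given score errors.

Identity (B.2) below is known. The underlying martingale and Itô formula appear in Li and Jiao (2025) and Azangulov et al. (2025). The same weight drives the correctors of Skreta et al. (2025). The likelihood ratio itself is Proposition 4.2 of Xu et al. (2026), the work closest to ours. The coordinates in (2.1) are those of stochastic localization (Montanari, 2023).

### A.2 Limitations

Our rates are sharp up to factors $n^{o(1)}$, and the estimator is not computationally efficient. We treat the SDE sampler, total variation and a fixed interior prompt. We do not determine the rates for the ODE sampler, for weaker metrics, or for the risk averaged over prompts.

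## B Change of Measure for Guided Diffusion

We use Girsanov's theorem, the Dambis–Dubins–Schwarz time change, and Davis's inequality $\mathbb E\sup|N|\lesssim\mathbb E\langle N\rangle_\infty^{1/2}$ for continuous local martingales started at zero (Revuz and Yor, 1999).

### B.1 Basic Identities

The function $\log\Lambda^f_u$ is convex. It is at most $C(1+|\xi|^2)$ by the tail bound, and at least $-C(|\xi|+u)$ by Jensen's inequality. Hence the smooth function $m^f$ satisfies $|m^f_u(\xi)|\lesssim1+u+|\xi|$, and so does $m^{\bar f}$. Thus (2.1) is well posed, and its law is equivalent to Wiener measure on each $\mathcal F_u=\sigma(\xi_v:v\le u)$.

Let $Q$ be the law of (2.1). Let $P$ and $\bar P$ be the laws of $(uX+W_u)_{u\ge0}$ for $X\sim f$ and $X\sim\bar f$. Their densities with respect to Wiener measure on $\mathcal F_u$ are $\Lambda^f_u(\xi_u)$ and $\Lambda_u^{\bar f}(\xi_u)$. Their drifts are $m^f$ and $m^{\bar f}$. From now on we omit the argument $\xi_u$.

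For $\varphi\ge0$ with a Gaussian tail, $\Lambda^\varphi/\Lambda^f$ is a nonnegative $P$-martingale. Therefore
$$P\big(\Lambda^\varphi_u\ge\Lambda^f_u\text{ for some }u\big)\le\int\varphi . \tag{B.1}$$
If $\int\varphi=1$, its logarithm is $N-\frac12\langle N\rangle$ with $N=\int(m^\varphi-m^f)\cdot dW$. The same statements hold for $\bar f$ and $\bar P$.

Put
$$K_u=\Lambda^f_u/\Lambda^{\bar f}_u,\qquad g_u=m^f_u-m_u^{\bar f},\qquad A_u=\int_0^u|g_v|^2dv .$$
Under $P$ we have $\log K_u=\int_0^ug\cdot dW+A_u/2$. Girsanov's theorem gives
$$Z^\eta_u:=\frac{dQ}{dP}\Big|_{\mathcal F_u}=K_u^{\eta}\exp\Big(-\frac{\eta(1+\eta)}2A_u\Big). \tag{B.2}$$

### B.2 Auxiliary Lemmas

Let $\theta=\beta/d_y=\rho^2/(1-\rho^2)$.

**Lemma B.1 (Smoothness in the Label).** For all $p\in\mathcal P$, $x\in\mathbb R^{d_x}$, $h>0$ and $0\le\sigma<\theta$:

(a) $\sup_yp(x|y)\lesssim\bar f(x)^{\rho^2}$.

(b) $\sup_{|y-y_0|_\infty\le h}p(x|y)\lesssim f(x)+h^\beta+\mathbf 1_{\{\beta>2\}}\bar f(x)^{\rho^2(1-2/\beta)}h^2$.

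(c) $I_\sigma:=\int f^{1+\sigma}\bar f^{-\sigma}\lesssim(\theta-\sigma)^{-d_x/2}$.

*Proof.* Let $F=p(x|\cdot)$. On a label cube of side $l\le1$ containing $y$, the Taylor polynomial of $F$ at $y$ is within $Cl^\beta$ of $F$. Equivalence of norms on polynomials gives
$$|\partial^\alpha F(y)|\lesssim l^{-|\alpha|}\big(l^{-d_y}\bar f(x)+l^\beta\big),\qquad|\alpha|<\beta .$$
If $\bar f(x)=0$, then $F=0$. Otherwise take $l=(\bar f(x)/B)^{1/(\beta+d_y)}$. This proves (a). For $\beta>2$ it also bounds the second derivatives by $C\bar f(x)^{\rho^2(1-2/\beta)}$.

In (b) we may assume $h$ is less than the distance from $y_0$ to the boundary, since $F\le B$. As $F\ge0$,
$$F(y)\le2F(y_0)+\big[F(y)+F(2y_0-y)-2F(y_0)\big].$$
The bracket is $O(h^\beta)$ if $\beta\le2$, and $O(h^2\sup|\nabla^2F|)$ otherwise.

By (a), the integrand in (c) is at most $Cf^{1-\sigma/\theta}$. Now integrate the tail bound. ∎

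By (a), $K_u=\mathbb E_{\bar P}[(f/\bar f)(X)\mid\mathcal F_u]$. Jensen's and Hölder's inequalities then give, for bounded stopping times $T$ and events $E$,
$$\mathbb E_PK_T^\sigma\le I_\sigma,\qquad P(E)\le I_\sigma^{1/(1+\sigma)}\bar P(E)^{\sigma/(1+\sigma)}. \tag{B.3}$$

**Lemma B.2 (Inflation of Rare Events).** Let $\eta>0$ and $\lambda\in(0,1)$ with $k=k(\lambda)>0$. Put $\sigma=\lambda^2/(1-\lambda^2)$ and $\gamma=\eta k/\sigma$. Then $\gamma\le1$. For every stopping time $T$ and $E\in\mathcal F_T$ with $E\subset\{T<\infty\}$,
$$Q(E)\le P(E)^{k^2/\lambda^2}\ \mathbb E_P[K_T^\sigma;E]^{\gamma}. \tag{B.4}$$
If $\eta<\eta_*$, every event $E$ satisfies
$$Q(E)\lesssim P(E)^{k(\rho)^2/\rho^2-\epsilon},\qquad Q(E)\lesssim\bar P(E)^{k(\rho)^2-\epsilon}. \tag{B.5}$$

*Proof.* We compare with a stronger guidance $\eta'=\lambda/(1-\lambda)$. Let $\alpha=\frac{\eta(1+\eta)}{\eta'(1+\eta')}$. From $(1+\eta)(1-\lambda)=1-k$ and $\eta(1-\lambda)=\lambda-k$ we get
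$$\alpha=\frac{(1-k)(\lambda-k)}{\lambda},\qquad\gamma=\frac{k(\lambda-k)(1+\lambda)}{\lambda^2},\qquad\eta-\alpha\eta'=\eta k .$$
So $\alpha+\gamma+k^2/\lambda^2=1$, and (B.2) gives $Z^\eta=(Z^{\eta'})^\alpha(K^\sigma)^\gamma$. Apply Hölder's inequality with three factors to $Q(E)=\mathbb E_P[Z^\eta_T;E]$. Since $\mathbb E_P[Z_T^{\eta'};E]\le1$, this gives (B.4).

For (B.5), take $\lambda<\rho$ close to $\rho$, so that $\sigma<\theta$, and use (B.3). This covers $E\in\bigcup_u\mathcal F_u$. Every event can be approximated by such events under $P+\bar P+Q$. ∎

**Lemma B.3 (The Critical Case).** Let $\eta=\eta_*$. For each $\epsilon>0$ there is $C$ such that $Q(E)\le2\epsilon+CP(E)$ for all $p\in\mathcal P$ and all events $E$.

*Proof.* Here $\theta=\eta^2/(1+2\eta)<\eta$. Under $Q$, the process $N=\log K-(\eta+\frac12)A$ is a local martingale with bracket $A$. By (B.2),
$$\log Z^\eta=\theta\log K+(\eta-\theta)N .$$
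Let $T_j$ be the first time $\log K$ reaches the integer $j$. For large $j$, use (B.3) with $\sigma=\theta-1/j$ to get $P(T_j<\infty)\lesssim j^{d_x/2}e^{-\theta j}$. Hence
$$Q\big(T_j<\infty,\ N_{T_j}\le-j^{1/4}\big)\lesssim j^{d_x/2}e^{-(\eta-\theta)j^{1/4}} .$$
Choose $j_1$ so that these probabilities sum to at most $\epsilon$ over $j\ge j_1$.

Write $N_u=\tilde W(A_u)$ for a Brownian motion $\tilde W$, on an enlarged space if needed. Let $\tau_j$ be the first time $a$ at which $\tilde W(a)+(\eta+\frac12)a=j$. On $\{T_j<\infty\}$ we have $N_{T_j}=\tilde W(\tau_j)$.

The sequence $\tilde W(\tau_j)$ is a centered random walk with finite positive variance. Its law does not depend on $p$. By the law of the iterated logarithm, there is $j_2$ such that $\tilde W(\tau_j)\le-j^{1/4}$ for some $j\in[j_1,j_2]$, with probability at least $1-\epsilon$. Therefore $Q(T_{j_2}<\infty)\le2\epsilon$.

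Before $T_{j_2}$ we have $Z^\eta\le e^{\eta j_2}$. This proves the claim on each $\mathcal F_u$, and then for all events. ∎

Thus $Q\ll P$ for $\eta\le\eta_*$, with density $\lim_uZ_u^\eta$. Martingale convergence gives $K_u\to(f/\bar f)(X)$. So $G_p$ has the density
$$q(x)=f(x)^{1+\eta}\bar f(x)^{-\eta}R(x),\qquad R(x)=\mathbb E_x\,e^{-\eta(1+\eta)A_\infty/2}, \tag{B.6}$$
where $\mathbb E_x$ refers to the path $\xi_u=ux+W_u$.

**Lemma B.4 (Perturbing the Drift).** Let $Q'$ be obtained by adding to the drift of (2.1) a measurable term $e_u$ of locally uniform linear growth. With $V=\int_0^\infty|e_u|^2du$,
$$\mathrm{TV}(Q,Q')\lesssim\mathbb E_Q\min\{1,\sqrt V\}.$$

*Proof.* Let $N=\int e\cdot dW$. On $\mathcal F_u$ the distance equals $\mathbb E_Q(1-e^{N_u-\langle N\rangle_u/2})_+$. Let $T$ be the time at which $\langle N\rangle$ reaches $1$. The distance is at most
$$Q(V\ge1)+\mathbb E_Q|N_{u\wedge T}|+\mathbb E_Q\langle N\rangle_{u\wedge T}.$$
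Apply Davis's inequality and let $u\to\infty$. ∎

### B.3 Proof of Proposition 3.5

Let $V_1,V_2$ be the squared errors of the two denoisers, integrated along the path up to $u=1/(e^{t_0}-1)$. The change of variables in Section 2.2 gives $\mathbb E_PV_1=\mathcal E_{\rm c}$ and $\mathbb E_{\bar P}V_2=\mathcal E_\emptyset$. For $0<a<\min\{1/2,k(\rho)^2/\rho^2\}$, Markov's inequality and (B.5) give
$$\mathbb E_Q\min\{1,\sqrt{V_1}\}\lesssim\int_0^1(\mathcal E_{\rm c}/s^2)^a\,ds\lesssim\mathcal E_{\rm c}^a .$$
Treat $V_2$ in the same way and apply Lemma B.4. ∎

## C Proof of the Upper Bounds

### C.1 Auxiliary Lemmas

**The Estimator.** Let $\mathcal S$ consist of the sets $I\cap\{U_1\ge0\}\cap\{U_2\ge0\}$ in $\mathbb R^D$. Here $I$ is an axis-parallel box, and $U_1,U_2$ are polynomials of degree less than $\beta$. This class has finite VC dimension. Write $p(S)$ for the probability of $S$ and $p_n(S)$ for its empirical frequency.

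We use the relative deviation inequalities for VC classes (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/n$, all $S\in\mathcal S$ satisfy
$$|p(S)-p_n(S)|\lesssim\sqrt{\max\{p(S),p_n(S)\}\log n/n}.$$
On this event, $|\sqrt{p(S)}-\sqrt{p_n(S)}|\le\sqrt{a_n}/3$ with $a_n=C\log n/n$.

Fix a sequence that is $L^1$-dense in $\mathcal P$. Let $\hat p$ be its first member with $|\sqrt{\hat p(S)}-\sqrt{p_n(S)}|\le2\sqrt{a_n}/3$ for all $S\in\mathcal S$. If there is none, take the first member. On the event above such a member exists, and
$$|\hat p(S)-p(S)|\le2\sqrt{a_np(S)}+a_n\qquad(S\in\mathcal S). \tag{C.1}$$
The complementary event adds at most $1/n$ to the risk. From now on we fix $\hat p$ satisfying (C.1).

Write $f+\Delta$ and $\bar f+\bar\Delta$ for its conditional and unconditional densities. Let $\mathcal B=[-C\sqrt{\log n},C\sqrt{\log n}]^{d_x}$, where $C$ is any fixed large constant.

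**Lemma C.1 (Volume of the Error Sets).** For $0<\delta\le v$,
$$\Big|\Big\{x\in\mathcal B:\ |\Delta(x)|\ge\delta,\ \sup_{|y-y_0|_\infty\le\delta^{1/\beta}}p(x|y)\le v\Big\}\Big|\lessapprox\frac{v}{n\,\delta^{2+D/\beta}},$$
$$\big|\{x\in\mathcal B:\ |\bar\Delta(x)|\ge\delta,\ \bar f(x)\le v\}\big|\lessapprox\frac v{n\,\delta^{2+d_x/\beta}} .$$

*Proof.* We may assume $\delta\le B$. Take $h=c\delta^{1/\beta}$ with $c$ small. Let $I_y$ be a label cube of side $h$ containing $y_0$. Cover $\mathcal B$ by $\lessapprox h^{-d_x}$ cubes $I_x$ of side $h$.

On $I_x\times I_y$, the Taylor polynomials $U_1$ of $\hat p-p$ and $U_2$ of $p$ have error at most $\delta/8$. Define
$$S^\pm=(I_x\times I_y)\cap\{\pm U_1\ge3\delta/8\}\cap\{U_2\le v+\delta/8\}.$$
On $S^\pm$ we have $\pm(\hat p-p)\ge\delta/4$ and $p\le2v$. So (C.1) gives $|S^\pm|\lesssim a_nv/\delta^2$.

Let $x\in I_x$ belong to the first set in the lemma. Then $\sup_{I_y}|U_1(x,\cdot)|\ge7\delta/8$. By Markov's inequality for derivatives, a polynomial of bounded degree has at least half its maximal modulus on a fixed fraction of a cube. Hence the section of $S^+\cup S^-$ over $x$ has volume $\gtrsim h^{d_y}$.

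Such points $x$ therefore occupy volume $\lesssim h^{-d_y}a_nv/\delta^2$ in $I_x$. Sum over the cubes. For the second bound, use Taylor polynomials of $\bar\Delta$ and $\bar f$, with the whole label cube in place of $I_y$. ∎

Take $v=B$, integrate over $\delta$, and use the tail bound outside $\mathcal B$. This gives
$$\|\Delta\|_1+\|\bar\Delta\|_1\lessapprox n^{-r_0}, \tag{C.2}$$
which proves Theorem 3.1 for $\eta=0$.

### C.2 Main Proof of Theorem 3.1

Let $0<\eta<\eta_*$, $r=r(\eta)$ and $0<\epsilon<r$.

**Step 1: Reduce to Likelihood Ratios.** Put $L=\Lambda^{f+\Delta}/\Lambda^f$ and $V_1=\int_0^\infty|m^{f+\Delta}-m^f|^2du$. Define $\bar L$ and $V_2$ in the same way from $\bar f$ and $\bar\Delta$. By Lemma B.4,
$$\mathrm{TV}(G_{\hat p},G_p)\lesssim\mathbb E_Q\min\{1,\sqrt{V_1}\}+\mathbb E_Q\min\{1,\sqrt{V_2}\}. \tag{C.3}$$

Under $P$, $\log L$ is a Brownian motion with drift $-1/2$, run for total time $V_1$. If $\sup|L-1|\le s\le1/2$, it stays in $[-2s,2s]$. Its increment over a time $4s^2$ lies in $[-4s,4s]$ with probability below $0.96$. Thus
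$$P\big(V_1>a,\ \sup|L-1|\le s\big)\le0.96^{\lfloor a/(4s^2)\rfloor}. \tag{C.4}$$
The same holds for $V_2$ and $\bar L$ under $\bar P$.

For $a=s^2\log^2n$ this is smaller than any power of $n$. By (B.5), so is the $Q$-probability. Summing over dyadic $s\in[1/n,1/2]$, it suffices to prove
$$s\,Q(\sup|L-1|>s)+s\,Q(\sup|\bar L-1|>s)\lessapprox n^{-r+\epsilon}. \tag{C.5}$$

**Step 2: Split the Conditional Error into Pieces.** Fix $s$ and a large constant $C_0$. Choose $\mathcal B$ so that $\Pi_0=\mathcal B^c\cup\{|\Delta|\le n^{-C_0}\}$ satisfies $\int_{\Pi_0}|\Delta|\lessapprox n^{-C_0}$.

Group the remaining points with $|\Delta|>sf/2$ by the power of two $\delta$ for which $\delta\le|\Delta|<2\delta$. Put $v=\delta/s$, so that $f<4v$ in the group. Split each group into:

- one piece of the *first kind*, where $\bar f\le2v^{1/\rho^2}$;
- pieces of the *second kind*, where $\bar\delta<\bar f\le2\bar\delta$ with $\bar\delta=2^jv^{1/\rho^2}$ and $j\ge1$.

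Discard null pieces. Including $\Pi_0$, there are $J\lesssim\log^2n$ pieces.

For each piece $\Pi$, let $\varphi=(2J/s)|\Delta|\mathbf 1_\Pi$. Let $T$ be the first time $\Lambda^\varphi\ge\Lambda^f$, and let $E_\Pi=\{T<\infty\}$. Since
$$|L-1|\,\Lambda^f\le\frac s2\Lambda^f+\sum_\Pi\Lambda^{|\Delta|\mathbf 1_\Pi},$$
the event $\{\sup|L-1|>s\}$ lies in $\bigcup_\Pi E_\Pi$. By (B.1) and (B.5), $Q(E_{\Pi_0})\lesssim1/n$ if $C_0$ is large.

For every other piece put $\nu=|\Pi|/(B|\mathcal B|)\le1/B\le1$ and $\mu=\nu v$. Since $\varphi\le4Jv$, (B.1) gives $P(E_\Pi)\lessapprox\mu$. We will find a number $\Theta$ with
$$n\,s^{1/r_0}\,\Theta\lessapprox1,\qquad Q(E_\Pi)\lessapprox\Theta^{r-\epsilon}. \tag{C.6}$$
As $r\le r_0$, this gives $sQ(E_\Pi)\lessapprox(s^{1/r_0}\Theta)^{r-\epsilon}\lessapprox n^{-r+\epsilon}$.

**Step 3: Pieces of the First Kind.** Lemma B.1(a) gives $\sup_yp(x|y)\lesssim v$ on $\Pi$. Since $1/r_0=2+D/\beta$, Lemma C.1 gives $ns^{1/r_0}\nu v^{1+D/\beta}\lessapprox1$. So $\Theta=\mu^{1+D/\beta}$ satisfies the first part of (C.6).

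Taking $\lambda=\rho$ in the definition of $r_{\rm c}$ shows $k(\rho)^2/\rho^2\ge r(1+D/\beta)$. The second part follows from (B.5) if $\mu\le1$, and is trivial otherwise.

**Step 4: Pieces of the Second Kind.** Here $v\le\bar\delta^{\rho^2}$ and $\bar\delta\le B$. Put $\kappa=(1-2/\beta)_+$ and $\bar\mu=\nu\bar\delta$. Then $\bar\mu\le1$ and $\mu\le\bar\mu^{\rho^2}$.

By Lemma B.1(b) and $\delta\le v$, the supremum in Lemma C.1 is at most $Cv(\bar\delta^{\rho^2}/v)^\kappa$. Hence
$$ns^{1/r_0}\,\nu\, v^{1+D/\beta}\big(v/\bar\delta^{\rho^2}\big)^\kappa\lessapprox1 .$$
As $\nu\le1$, the first part of (C.6) holds with
$$\Theta=\mu^{1+D/\beta}\big(\mu/\bar\mu^{\rho^2}\big)^\kappa\le1 .$$

We have $\varphi\le(4Jv/\bar\delta)\bar f$, and $\Lambda^f\le\Lambda^\varphi$ at time $T$. So $K_T\le4J\mu/\bar\mu$ on $E_\Pi$. There are two cases.

- Suppose $\mu\le\bar\mu$. Then (B.2) gives $Q(E_\Pi)\lessapprox\mu$. Also $\Theta\ge\mu^{1/r_0}$, so $\mu\le\Theta^r$.
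- Suppose $\mu>\bar\mu$. Then $\mu=\bar\mu^{\lambda^2}$ for some $\lambda\in[\rho,1)$, and $\Theta=\bar\mu^{\Omega(\lambda)/\beta}$. Apply (B.4) with this $\lambda$. Its $\sigma$ satisfies $(\mu/\bar\mu)^\sigma\mu=1$. The powers of $\log n$ are bounded uniformly in $\lambda$, because $\gamma\le1$ and $\gamma\sigma\le\eta$. We get
$$Q(E_\Pi)\lessapprox\mu^{k(\lambda)^2/\lambda^2}=\bar\mu^{k(\lambda)^2}\le\Theta^{r_{\rm c}}\le\Theta^r .$$

**Step 5: The Unconditional Error.** Repeat Step 2 with $\bar f,\bar\Delta,\bar P$, and use the groups themselves as pieces. Then $\bar P(E_\Pi)\lessapprox\mu$. Put $\Theta=\mu^{1+d_x/\beta}$.

Lemma C.1 gives $ns^{2+d_x/\beta}\Theta\lessapprox1$, which implies the first part of (C.6). The second part follows from (B.5) and $k(\rho)^2=r_\emptyset(1+d_x/\beta)$. Summing over the pieces proves (C.5). ∎

### C.3 Proof of Theorem 3.3 for $\eta\le\eta_*$

Absolute continuity is (B.6). Consistency for $\eta<\eta_*$ follows from Theorem 3.1.

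Let $\eta=\eta_*$. By (B.1) and (C.2), $P(\sup|L-1|>s)\le\|\Delta\|_1/s\to0$ for each $s>0$. Then (C.4) shows that $V_1\to0$ in $P$-probability. Likewise $V_2\to0$ in $\bar P$-probability, and hence in $P$-probability by (B.3).

These limits are uniform in $p$ and in $\hat p$ satisfying (C.1). Lemma B.3 transfers them to $Q$, and (C.3) gives $\mathfrak R_n(\eta_*)\to0$. ∎

### C.4 Proof of Corollary 3.4

The second term in the corollary equals $r_\emptyset$.

Suppose $d_xd_y\ge\beta^2$. This is equivalent to $r_0/\rho^2\ge\beta/(\beta+d_x)$. We have $\Omega(\lambda)\le(2\beta+D)\lambda^2$, and $k(\lambda)/\lambda$ increases to $1$ on $[\rho,1]$. So $\min\{r_0,r_{\rm c}\}\ge r_0k(\rho)^2/\rho^2\ge r_\emptyset$.

Suppose instead $d_y\le2\beta+3d_x$. Put $v=r_0\rho^2$, so that $\Omega(\lambda)\le(2\beta+D)(\lambda^2-v)$ on $[\rho,1]$. Define $\lambda_1>0$ by
$$\lambda_1^2-v=\frac{\beta+d_x}{2\beta+D}\ge\frac14 .$$
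Then $\lambda_1<1$. Also $\lambda_1\ge\rho$, since $(\beta+d_x)(\beta+d_y)\ge\beta(\beta+D)$. For $\rho\le\lambda\le\lambda_1$ we have $\Omega(\lambda)\le\beta+d_x$, and so $\beta k(\lambda)^2/\Omega(\lambda)\ge r_\emptyset$.

On $[\lambda_1,1]$, bound the concave function $\sqrt{\lambda^2-v}$ by its tangent at $\lambda_1$. At $\lambda=1$ this tangent equals $(\lambda_1-v)/\sqrt{\lambda_1^2-v}$. This is at most $1$ because $\lambda_1\ge(1+v)/2$. The ratio of $k$ to the tangent is monotone, so its minimum is at an endpoint. The two endpoints give $\beta k(\lambda)^2/\Omega(\lambda)\ge\min\{r_\emptyset,r_0\}$. ∎

## D Proof of the Lower Bounds

### D.1 Auxiliary Lemmas

**The Hard Densities.** Translate the labels so that $y_0=0$, and write $x=(x_1,x')$. Fix the following smooth functions.

- A density $b$ supported in $[2,3]$.
- A compactly supported density $\chi(x')$, positive on $[-1,2]^{d_x-1}$. It is omitted if $d_x=1$.
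- A cutoff $\vartheta(x_1)\in[0,1]$, equal to $1$ for $x_1\le1$ and to $0$ for $x_1\ge2$.
- A cutoff $\Phi(y)\in[0,1]$, equal to $1$ for $|y|\le\iota$ and to $0$ for $|y|\ge2\iota$. Here the ball of radius $2\iota$ lies in the label cube.
- The probability density $\pi(y)\propto|y|^2$ on the label cube.

We take $B$ and $C_1$ so large that $b(x_1)\chi(x')$, and its translates by at most one, satisfy Assumption 2.1 with $B-1$ and $C_1-1$.

Let $0\le h_1\le h_2\le1$ be $C^{\lceil\beta\rceil}$ functions of $x_1\le2$ that vanish exactly for $x_1\le0$. Set $F=0$ outside $0<x_1<2$, and inside put
$$F(x_1,y)=\vartheta\Big[h_1^\beta\Phi(y/h_1)+h_2^{\beta-2}|y|^2\Phi(y/h_2)+\|\Phi\|_1\big(2h_2^{\beta+d_y}-h_1^{\beta+d_y}\big)\pi(y)\Big].$$
Define
$$p(x|y)=\chi(x')\Big[a_0F(x_1,y)+\Big(1-a_0\int F(z,y)\,dz\Big)b(x_1)\Big]. \tag{D.1}$$

The functions $h^\beta\Phi(y/h)$ and $h^{\beta-2}|y|^2\Phi(y/h)$, extended by zero to $h\le0$, are homogeneous of degree $\beta$ in $(h,y)$. They are smooth away from the origin, and hence $\beta$-Hölder on bounded sets. So $F$ is $\beta$-Hölder, and for small $a_0$ the density $p$ lies in $\mathcal P$ with room to spare.

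At $y=0$ only the first term of $F$ survives. On integrating over $y$, the terms in $h_1$ cancel. Thus $f=f_1\otimes\chi$ and $\bar f=\bar f_1\otimes\chi$, where $f_1,\bar f_1$ are supported in $[0,3]$ and
$$f_1\propto h_1^\beta,\qquad\bar f_1\propto h_2^{\beta+d_y}\qquad\text{on }(-\infty,1]. \tag{D.2}$$
In particular, guidance acts only on the first coordinate.

**Lemma D.1 (Posterior Mean and Mode).** Let $\varphi$ be a density on $[0,3]$ with $\varphi(0+)=0$, such that $\log\varphi$ is smooth and concave on $(0,1]$. For large $u$ and $|\xi|\le u/4$,
$$|m_u^\varphi(\xi)-x^*|\le2u^{-1/2},$$
where $x^*\in(0,1)$ solves $ux-(\log\varphi)'(x)=\xi$.

*Proof.* The posterior is proportional to $e^{-\Psi(x)}=\varphi(x)e^{-u(x-\xi/u)^2/2}$. Comparison with the interval $[1/8,1/4]$ shows that $(1,3]$ has posterior mass $O(e^{-5u/32})$.

On $(0,1]$ we have $\Psi''\ge u$ and $\Psi'(x^*)=0$. For the posterior restricted to this interval, integration by parts gives
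$$u\,\mathbb E(X-x^*)^2\le\mathbb E[(X-x^*)\Psi'(X)]\le1 .$$
The two bounds prove the claim. ∎

**Oscillations.** Fix a smooth $\psi$, supported inside the unit cube, with $|\psi|\le1$ and $\int\psi=0$. Let it equal $1$ on a small cube $S^+$ and $-1$ on a translate $S^-$. Given $J$ disjoint cubes of side $w$ with corners $z_j$, put
$$\psi_\omega(x)=\sum_j\omega_j\,\psi\big((x-z_j)/w\big),\qquad S_j^\pm=z_j+wS^\pm,\qquad\omega\in\{\pm1\}^J .$$
Also fix a smooth $\zeta(y)$, supported in $|y|\le\iota$, with $\zeta(0)=1$ and $\int\zeta=0$.

**Lemma D.2 (Assouad's Bound).** Suppose the densities $p_\omega$ have $\chi^2$-divergence at most $1/n$ whenever their indices differ in one sign. Suppose measures $G_\omega$ satisfy $\omega_j[G_\omega(S_j^+)-G_\omega(S_j^-)]\ge a>0$ for all $j,\omega$, or the same with $-\omega_j$. Then every estimator of $G_\omega$ has worst-case expected total variation error $\gtrsim Ja$.

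*Proof.* Guess $\omega_j$ from the sign of $\hat G(S_j^+)-\hat G(S_j^-)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the divergence bound forces an expected number $\gtrsim J$ of wrong guesses for some $\omega$. Each wrong guess contributes at least $a/2$ to the distance, on disjoint sets. ∎

### D.2 Main Proof of Theorem 3.2

The risk is nonincreasing in $n$, so we may take $n$ large.

**Step 1: The Exponent $r_0$.** Let $p_0=b\otimes\chi$ and $w=n^{-1/(2\beta+D)}$. Place $J\asymp w^{-d_x}$ cubes in a region where $p_0$ is bounded below. For small $c_0$, the densities
$$p_\omega=p_0+c_0w^\beta\psi_\omega(x)\zeta(y/w)$$
lie in $\mathcal P$ and satisfy the divergence condition of Lemma D.2.

Here $\bar f=p_0$ and $f/\bar f=1+O(w^\beta)$. Moreover,
$$\mathbb E_PA_u=2\,\mathbb E_P\log K_u\le2\,\mathrm{KL}(f\|\bar f)\lesssim w^{2\beta}.$$
So $\int f(1-R)\lesssim w^{2\beta}$. By (B.6), the guided density is within $O(w^{2\beta})$ in $L^1$ of $p_0+(1+\eta)c_0w^\beta\psi_\omega$. Lemma D.2, applied to the latter densities, gives $\mathfrak R_n\gtrsim w^\beta=n^{-r_0}$.

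**Step 2: Two Families near the Edge.** Now let $0<\eta\le\eta_*$. Fix $\lambda\in[\rho,1]$ and a large $M$. In (D.1) take
$$h_1=(x_1/2)_+^{\lambda^2M/\beta},\qquad h_2=(x_1/2)_+^{\rho^2M/\beta}.$$
Then $f_1\propto x_1^{\lambda^2M}$ and $\bar f_1\propto x_1^M$ on $[0,1]$. Constants below may depend on $M$, except $C_\eta$, which depends only on $\eta$.

For small $\ell$, place $J\asymp\ell w^{-d_x}$ cubes of side $w$ in $\mathcal R=[2\ell,4\ell]\times[0,1]^{d_x-1}$. We use two families.

- **Family 1:** $\lambda=\rho$, $\ w^\beta=\ell^M$, and $p_\omega=p+c_0\ell^3w^\beta\psi_\omega(x)\pi(y)$.
- **Family 2:** $w^\beta=\ell^{\lambda^2M}$, and $p_\omega=p+c_0\ell^3w^\beta\psi_\omega(x)\zeta(y/w)$.

Take $M$ so large that $w\le\ell^8$. The perturbations have Hölder norm $O(\ell^3)$ and integrate to zero in $x$. They are $O(\ell^3p)$ pointwise, by the third term of $F$ for Family 1 and by the first term for Family 2. Hence $p_\omega\in\mathcal P$ for small $\ell$.

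Family 1 changes only $\bar f$, and Family 2 changes only $f$. In both cases we add $c_0\ell^3w^\beta\psi_\omega$ to a density of order $w^\beta$ on $\mathcal R$.

Below, $g,A,R,q$ refer to $p_\omega$, and all bounds are uniform in $\omega$ and $x\in\mathcal R$. Put
$$u_1=\ell^{-6},\qquad R_1(x)=\mathbb E_x\,e^{-\eta(1+\eta)A_{u_1}/2}.$$

**Step 3: Early Times.** The perturbation multiplies a compactly supported prior by $1+O(c_0\ell^3)$. For small $c_0$ it moves a posterior mean by at most $\ell^3$. This is at most $u^{-1/2}$ for $u\le u_1$.

For a prior proportional to $x^{M'}$, the point $x^*$ of Lemma D.1 is $(\xi+\sqrt{\xi^2+4M'u})/(2u)$. Apply this with $M'=\lambda^2M$ and $M'=M$, and write $\xi^1$ for the first coordinate. For a large constant $u_0\ge M^2$,
$$|g_u|\le\min\Big\{\frac{(1-\lambda)\sqrt M}{\sqrt u},\frac M{|\xi^1_u|}\Big\}+\frac5{\sqrt u}\qquad\text{if }u_0\le u\le u_1,\ |\xi_u^1|\le\frac u4 .$$
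For $u\le u_0$, $g_u$ is bounded.

Let $\xi_u=ux+W_u$. If $u_0$ is large, then with probability at least $1/2$,
$$|W^1_u|\le u/8\ \text{ for all }u\ge u_0,\qquad|W_u^1|\le\ell u\ \text{ for all }u\ge u_0\ell^{-2}.$$
By scaling, the probability of the second condition does not depend on $\ell$.

On this event, $|\xi^1_u|\le u/4$ for $u\ge u_0$, and $\xi^1_u\ge\ell u\ge M\sqrt u$ for $u\ge u_0\ell^{-2}$. Therefore
$$A_{u_1}\le C+2\big[((1-\lambda)\sqrt M+5)^2+72\big]\log(1/\ell).$$
It follows that
$$R_1(x)\gtrsim\ell^{\,\eta(1+\eta)(1-\lambda)^2M+C_\eta\sqrt M}. \tag{D.3}$$

**Step 4: Late Times.** Put $\tau=1/u$. Then $\xi_u/u=x+\tilde W_\tau$ for a Brownian motion $\tilde W$. Let $f_\tau,\bar f_\tau$ be the two densities of $p_\omega$ convolved with $N(0,\tau I)$. Tweedie's formula gives
$$A_\infty-A_{u_1}=\int_0^{\ell^6}\big|\nabla\log(f_\tau/\bar f_\tau)(x+\tilde W_\tau)\big|^2d\tau .$$
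Outside an event of probability $O(e^{-c/\ell^2})$, we have $|\tilde W_\tau|\le\ell^2$ throughout this interval.

Each unperturbed density, with its exponent $M'$, has gradient $O(|x_1|^{M'-1})$ everywhere. Along the path, its convolution is therefore $\gtrsim\ell^{M'}$ and has gradient $O(\ell^{M'-1})$. The convolution of $\psi_\omega$ has gradient $O(\min\{\tau^{-1/2},w^{-1}\})$. Hence
$$A_\infty-A_{u_1}\lesssim\int_0^{\ell^6}\big(\ell^{-2}+\ell^6\min\{\tau^{-1},w^{-2}\}\big)d\tau\lesssim\ell^4 .$$
The exceptional probability is negligible compared with (D.3). So $R(x)=(1+O(\ell^4))R_1(x)$.

**Step 5: The Guided Density Reveals the Signs.** Let $x\in S_j^+$, and let $x^\dagger$ be the corresponding point of $S_j^-$. On $\mathcal F_{u_1}$, the path law for $x^\dagger$ has density
$$\exp\big((x^\dagger-x)\cdot W_{u_1}-u_1|x^\dagger-x|^2/2\big)$$
with respect to the path law for $x$.

Since $|x^\dagger-x|\lesssim\ell^8$, this density is $1+O(\ell^4)$ when $|W_{u_1}|\le\ell^{-4}$. The remaining event contributes $O(e^{-c/\ell^2})$, by the Cauchy–Schwarz inequality. Steps 3 and 4 then give
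$$R(x^\dagger)=(1+O(\ell^4))R(x).$$

The unperturbed densities change by a factor $1+O(w/\ell)$ between $x$ and $x^\dagger$. The perturbation has relative size of order $\ell^3$, with opposite signs at the two points. So it dominates both errors. By (B.6), $|\log q(x)-\log q(x^\dagger)|\asymp\ell^3$. The sign of this difference is $-\omega_j$ in Family 1 and $\omega_j$ in Family 2.

Next, note the identity
$$(1+\eta)\lambda^2-\eta+\eta(1+\eta)(1-\lambda)^2=k(\lambda)^2 .$$
With (B.6) and (D.3), it gives $q\gtrsim\ell^{Mk(\lambda)^2+C_\eta\sqrt M}$ on $\mathcal R$. So the separation condition of Lemma D.2 holds with $a\asymp\ell^3w^{d_x}\ell^{Mk(\lambda)^2+C_\eta\sqrt M}$. Whenever the divergence condition also holds,
$$\mathfrak R_n(\eta)\gtrsim\ell^{\,Mk(\lambda)^2+C_\eta\sqrt M+4}. \tag{D.4}$$

**Step 6: The Exponents $r_\emptyset$ and $r_{\rm c}$.** In Family 1 we have $p_\omega\gtrsim w^\beta\pi(y)$ on $\mathcal R$. Neighbors therefore have divergence $\lesssim\ell^6w^{\beta+d_x}$. Choose $\ell^M=n^{-\beta/(\beta+d_x)}$, which makes this $o(1/n)$. For large $M$, (D.4) gives $\mathfrak R_n\gtrsim n^{-r_\emptyset-\epsilon}$.

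Family 2 is needed only if $r_{\rm c}<\min\{r_0,r_\emptyset\}$. By Corollary 3.4, we may then assume $\beta>2$ and $d_y>2$. Let $\lambda$ attain the minimum in $r_{\rm c}$. The second term of $F$ gives $p_\omega\gtrsim\ell^{\rho^2M(\beta-2)/\beta}|y|^2$ on the support of the perturbation. Since $\int_{|y|\le w}|y|^{-2}dy\asymp w^{d_y-2}$, neighbors have divergence
$$\lesssim\ell^6\,w^{2\beta+D-2}\,\ell^{-\rho^2M(\beta-2)/\beta}=\ell^6\,\ell^{M\Omega(\lambda)/\beta}.$$
Choose $\ell^M=n^{-\beta/\Omega(\lambda)}$. For large $M$, (D.4) gives $\mathfrak R_n\gtrsim n^{-r_{\rm c}-\epsilon}$. ∎

### D.3 Proof of Theorem 3.3 for $\eta>\eta_*$

Here $\eta/\rho>1+\eta$. Choose $a>0$ so small that $\Gamma=\rho^{-2/(a+2)}$ satisfies $\eta\Gamma>1+\eta$. In (D.1) take $h_1=h_2=\exp(-x_1^{-a})$ for $x_1>0$.

The coordinates $x'$ of the sampler are unguided and converge. Below, $\xi$ and $W$ denote first coordinates.

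**Step 1: A Barrier.** By (D.2), the point $x^*$ of Lemma D.1 for $f_1$ solves $ux-a\beta x^{-a-1}=\xi$. At $\xi=0$ it equals $x_u=(a\beta/u)^{1/(a+2)}$. The left side has slope at least $u$, so $x^*\le x_u+\xi/u$ for $\xi\ge0$. The corresponding point for $\bar f_1$ equals $\Gamma x_u$ at $\xi=0$ and increases with $\xi$.

For large $u$ and $0\le\xi\le u/4$, the drift of (2.1) is therefore at most
$$-(\eta\Gamma-1-\eta)\,x_u+(1+\eta)\,\xi/u+2(1+2\eta)\,u^{-1/2}.$$
Fix $\gamma$ with $\frac12<\gamma<\frac{a+1}{a+2}$. For $u_0$ large, the drift is negative whenever $u\ge u_0$ and $0\le\xi\le u^\gamma$.

**Step 2: The Sampler Stays at the Edge.** The event $\{\xi_{u_0}\le0\}$ has positive probability, by equivalence with Wiener measure. For large $u_0$, so does the independent event
$$2\sup_{u_0\le v\le u}|W_v-W_{u_0}|<u^\gamma\quad\text{for all }u\ge u_0 .$$
Suppose both occur, and that $\xi$ first meets the curve $u^\gamma$ after $u_0$ at time $u$. Let $v\ge u_0$ be its last zero before $u$. The drift is negative on $[v,u]$, so $u^\gamma\le W_u-W_v$. This is a contradiction. Hence $\limsup\xi_u/u\le0$ with positive probability.

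For the reverse bound, note that $m^{f_1}\ge0$ and that $m^{\bar f_1}_u$ is nondecreasing. When $\xi\le0$, the drift is thus at least $-\eta\,m_u^{\bar f_1}(0)$. This is bounded and tends to zero by Lemma D.1. Starting from the last zero of $\xi$ gives
$$\xi_u\ge-\eta\int_0^um_v^{\bar f_1}(0)\,dv-2\sup_{v\le u}|W_v|=-o(u)\quad\text{almost surely}.$$
Consequently $c_*:=G_p(x_1=0)>0$, although $f$ vanishes on this hyperplane.

**Step 3: Two Indistinguishable Models.** Let $p_z$ be $p$ translated by $z\in(0,1)$ in the first coordinate. Then $p_z\in\mathcal P$. The weights in (2.1) sum to one, so $G_{p_z}$ is the translate of $G_p$.

For all but countably many $z$ we have $G_p(x_1=z)=0$, and then $\mathrm{TV}(G_p,G_{p_z})\ge c_*$. For fixed $n$, the laws of the two samples converge in total variation as $z\to0$. The triangle inequality now gives $\mathfrak R_n(\eta)\ge c_*/2$ for every $n$. ∎

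## References

- I. Azangulov, P. Potaptchik, Q. Li, E. Aamari, G. Deligiannidis and J. Rousseau (2025). Adaptive diffusion guidance via stochastic optimal control. arXiv:2505.19367.
- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- A. Bradley and P. Nakkiran (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee and J. Lu (2024). What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.
- H. Fu, Z. Yang, M. Wang and M. Chen (2024). Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. arXiv:2403.11968.
- J. Ho and T. Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- J. Y.-C. Hu, W. Wu, Y.-C. Lee, Y.-C. Huang, M. Chen and H. Liu (2024). On statistical rates of conditional diffusion transformers: approximation, estimation and minimax optimality. arXiv, November 2024.
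- G. Li and Y. Jiao (2025). Provable efficiency of guidance in diffusion models for general data distribution. arXiv:2505.01382.
- P. Luo, Y. Yao and B. Li (2026). Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- K. Oko, S. Akiyama and T. Suzuki (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- T. Patschkowski and A. Rohde (2016). Adaptation to lowest density regions with application to support recovery. *Annals of Statistics* 44.
- D. Revuz and M. Yor (1999). *Continuous Martingales and Brownian Motion*, third edition. Springer.
- M. Skreta et al. (2025). Feynman-Kac correctors in diffusion: annealing, guidance, and product of experts. arXiv:2503.02819.
- R. Tang, L. Lin and Y. Yang (2025). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. *ICLR*.
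- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Y. Xu et al. (2026). Classifier-free guidance by direct conditional denoising regression and its guidance scale. arXiv:2612.34374.
- Y. G. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.
- K. Zhang, H. Yin, F. Liang and J. Liu (2024). Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. *ICML*.
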